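\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\fa}{\mathtt{fa}}
\newcommand{\MB}{\mathbf{MB}}

\title{\bf Four Cycles Limit Causal Structure Learning from Markov Boundaries and Marginal Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DAG-FOCI algorithm of Azadkia, Taeb and B\"uhlmann infers the parents of a target from Markov boundaries and pairwise marginal independences. Its recovery guarantee requires that the target lie on no undirected cycle. We determine which cycles any method based on this information can tolerate, assuming faithfulness and no hidden variables. Excluding a finite list of oriented cycles guarantees that a DAG is determined among all DAGs, up to Markov equivalence, if and only if the list contains four particular cycles. Exactly three of them are needed if the competing DAGs obey the same restriction. The optimal girth conditions are therefore six and five. We give polynomial-time algorithms for both cases, and the first makes no false claim on any DAG when its inputs are correct. If any one of the four cycles is allowed, deciding whether a parent can be safely claimed is coNP-complete, even with bounded degree and with the true DAG given. Finally, locality does not survive: finding one parent among $p$ variables can require $\Omega(p)$ Markov boundaries, even at degree three and girth above $p/2$.
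\end{abstract}

\section{Introduction}\label{sec:intro}

Learning causal relations from observational data is difficult when nothing is assumed about the form of the mechanisms. Constraint-based methods need conditional independence tests, which are hard to construct in this generality \cite{SP}. Azadkia, Taeb and B\"uhlmann \cite{ATB} proposed an alternative in two stages, called DAG-FOCI. The first stage estimates Markov boundaries by non-parametric variable selection \cite{AC}. The second combines them with marginal independence tests.

With correct inputs, DAG-FOCI finds the parents of a target $Y$ that has at least two parents and satisfies a tree-neighborhood condition. This condition excludes every undirected cycle through $Y$. Moreover, the algorithm only reports pairwise independent sets, so a single common ancestor of two parents, however remote, prevents recovery.\footnote{DAG-FOCI may also return single nodes. We regard these as candidates rather than claims, since they can be children. This happens, with correct inputs, if $Y$ is the sink of the cycle $O_3$ below and is given one child.} Improving its power is raised as a research direction in \cite[Section 6]{ATB}.

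We ask how far any second stage can go. A \emph{two-stage procedure} is one that sees the distribution only through Markov boundaries, taken within the full set of variables, and through the list of marginally independent pairs. For faithful distributions without hidden variables, the answer is governed by four oriented cycles, which we call \emph{obstructions}:
\begin{equation}\label{eq:obs}
\begin{aligned}
O_1&:\ a\to b\to c\leftarrow a, &\qquad O_2&:\ a\to b\to c\to d\leftarrow a,\\
O_3&:\ a\to b\to d\leftarrow c\leftarrow a, &\qquad O_4&:\ a\to b\to c\leftarrow d\to e\leftarrow a.
\end{aligned}
\end{equation}
We give a second stage that, with correct inputs, makes no false claim on any DAG. It finds the parents of every node with at least two parents, unless the edges into that node all lie in a biconnected component containing an obstruction. The parents may be dependent.

Three lower bounds show that this is close to the end of the road. First, no obstruction can be dropped, or traded for finitely many other cycles. Second, once any obstruction is allowed, it is NP-hard to decide whether all the parents of $Y$ can be safely claimed or none of them can. Third, long cycles through $Y$ can force a procedure to compute a constant fraction of all the Markov boundaries.

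Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:theory} states their guarantees and the lower bounds. Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

Markov boundaries are a common starting point for structure learning. They are usually followed by conditional independence tests \cite{MT,PE,Mok} or by further boundary searches indexed by subsets of the variables \cite{GWK}. Such methods are not two-stage procedures in our sense. Detecting colliders by marginal independence goes back to Rebane and Pearl's work on polytrees \cite{RP}, and our first rule is a version of their idea and of the rule in \cite{ATB}.

Each of our two inputs has been studied separately. What marginal and low-order independences reveal is characterized in \cite{TIL,WL,Koc}. Marginal independences alone cannot distinguish any two DAGs that have a single source. The Markov boundaries are equivalent to the moral graph. Verma and Pearl \cite{VP93} showed that recognizing moral graphs is NP-complete. Li, Korb and Allison \cite{LKA} extended this to bounded degree and characterized moral graphs by an elimination scheme, which our second algorithm adapts. Those results concern whether some DAG fits the input. Ours concern what all fitting DAGs have in common, and our hardness result holds when one such DAG is given.

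Girth thresholds are also known for the analogous problem of graph square roots. Roots of girth at least six can be found in polynomial time \cite{FLLT} and are unique up to isomorphism \cite{AA}, while the problem at girth five is NP-complete \cite{FK}. We do not use these results. To our knowledge, the tree-neighborhood condition of \cite{ATB} is the best previous recovery condition for the two inputs combined, and no matching lower bound was known.

\subsection{Notations and Definitions}

Let $D$ be a DAG on $p$ nodes, one of which is $Y$. Paths, cycles, degrees and distances refer to its skeleton, unless called directed. The \textbf{girth} is the length of a shortest cycle. Two edges are in the same \textbf{block}, or biconnected component, if they are equal or lie on a common cycle. An \textbf{oriented cycle} is a DAG whose skeleton is a cycle. We say that $D$ \textbf{contains} it if it is isomorphic to a subgraph of $D$, induced or not. Two DAGs are Markov equivalent exactly when they share their skeleton and v-structures \cite{VP90}.

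Write $\fa(v)=\{v\}\cup\pa(v)$. If $\pa(v)\ne\emptyset$, we call $\fa(v)$ a \textbf{family} with \textbf{head} $v$. The \textbf{moral graph} $M(D)$ joins two nodes when some family contains both. For an edge $\{u,w\}$ of the moral graph, $K(u,w)$ consists of $u$, $w$ and their common neighbors in that graph. Since families are cliques,
\begin{equation}\label{eq:K}
\text{every family containing $u$ and $w$ is a subset of $K(u,w)$.}
\end{equation}

Throughout, all variables are observed and the distribution is Markov and faithful to $D$. The Markov boundary $\MB(v)$ is then the neighborhood of $v$ in $M(D)$. Two nodes are (marginally) \textbf{dependent} exactly when they have a common ancestor, where each node counts as its own ancestor. Equivalently, they are joined by a path without colliders.

\begin{defn}
Two DAGs are \textbf{compatible} if they have the same moral graph and the same independent pairs. A directed edge of $D$ is \textbf{forced} if it belongs to every DAG compatible with $D$.
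\end{defn}

A two-stage procedure cannot distinguish compatible DAGs. Call it \textbf{sound} if, given correct inputs, it never claims a false parent on any DAG. A sound procedure can claim only forced edges.

\begin{defn}
A node with at least two parents is \textbf{obstructed} if all the edges into it lie in one block and that block contains an obstruction. Otherwise it is \textbf{unobstructed}.
\end{defn}

Under the tree-neighborhood condition each edge at $Y$ is its own block. So if $Y$ has at least two parents, it is unobstructed.

\section{Our algorithms}\label{sec:alg}

Both algorithms receive the graph $M$ formed by the estimated Markov boundaries of all nodes. They also receive the set $I$ of edges of $M$ whose endpoints a marginal test declares independent. No other pairs are tested.

\subsection{Claiming parents without a graphical assumption}

The first algorithm maintains a list of \emph{settled} sets, which are known to be families. Each settled set comes with \emph{links}, which are known to be edges of the skeleton.

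\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Settle each edge of $M$ that lies in no triangle. Its only link is the edge itself.
\item While some unsettled set $F$ with $|F|\ge3$ and some $v\in F$ satisfy one of the following rules, claim $\pa(v)=F\setminus\{v\}$ and settle $F$ with links $\{u,v\}$, $u\in F\setminus\{v\}$.
\begin{itemize}
\item[(R1)] $F\setminus\{v\}$ splits into two non-empty parts so that $\{u,w\}\in I$ and $K(u,w)=F$ whenever $u,w$ lie in different parts.
\item[(R2)] $K(u,v)=F$ for all $u\in F\setminus\{v\}$. Moreover, each pair in $F\setminus\{v\}$ either belongs to $I$ or is joined by a walk of links in which consecutive links come from different settled sets.
\end{itemize}
\end{enumerate}

Every candidate $F$ has the form $K(u,w)$, and both rules are checked by graph search. The running time is therefore polynomial.

Rule (R2) uses acyclicity where independence is unavailable. Consider $s\to a\to b\to Y\leftarrow d\leftarrow s$, which has no independent pair. Step 1 settles the walk $b,a,s,d$. If $b$ were the head of $\{b,d,Y\}$, this walk would have to point away from $b$, and the edge $d\to b$ would close a directed cycle. The same holds for $d$, and (R2) concludes that $\pa(Y)=\{b,d\}$.

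\subsection{Recovering the graph under a graphical assumption}

The second algorithm tolerates $O_4$, but relies on the absence of $O_1,O_2,O_3$.

\medskip
\noindent\textbf{Algorithm 2.} Set $H=M$.
\begin{enumerate}
\item While $H$ has an edge, choose a node $x$ whose neighborhood $N$ in $H$ is non-empty, is a clique of $M$, and has no member $u$ with $\{x,u\}\in I$. Stop with failure if there is none. Record $\{x,u\}$ as a skeleton edge for each $u\in N$. Delete from $H$ all edges inside $N\cup\{x\}$.
\item Report $u\to v\leftarrow w$ whenever $\{u,v\}$ and $\{v,w\}$ were recorded and $\{u,w\}$ is an edge of $M$.
\end{enumerate}

The obstructions enter the analysis through the following lemma.

\begin{lmm}\label{lem:short}
(a) If the edge $u\to v$ lies on no obstruction, then $K(u,v)=\fa(v)$.

(b) Suppose $D$ contains none of $O_1,O_2,O_3$. The ends of a path $u,x,w$ are adjacent in $M(D)$ if and only if $u\to x\leftarrow w$.
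\end{lmm}

\section{Theoretical Guarantees and Their Limits}\label{sec:theory}

\begin{thm}\label{thm:cert}
Let $D$ be any DAG and let $M=M(D)$.
\begin{enumerate}
\item[(a)] If every pair in $I$ is independent, every claim of Algorithm 1 is correct.
\item[(b)] If $I$ consists exactly of the independent edges of $M$, Algorithm 1 finds the parents of every unobstructed node.
\item[(c)] If $D$ contains no obstruction, every DAG with the same moral graph and the same independent moral edges is Markov equivalent to $D$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:rec}
Suppose $D$ contains none of $O_1,O_2,O_3$, and $M=M(D)$. Suppose $I$ contains every independent edge of $M$ and no pair adjacent in $D$. Then Algorithm 2 returns the skeleton and v-structures of $D$.
\end{thm}

Theorem~\ref{thm:rec} does not require the tests to detect dependence between two parents of the same node. This is useful, since dependence through a remote ancestor can be very weak.

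Any guarantee for the first stage now gives a finite-sample bound. Let $\epsilon_n$ be the probability that some Markov boundary is estimated incorrectly from $n$ samples, and let $m$ be the number of edges of $M(D)$. Suppose the tests have level $\alpha$. Let $\beta(n)$ be their largest Type-II error over dependent edges of $M(D)$, and $\beta_0(n)$ the largest over edges of $D$.

\begin{cor}\label{cor:finite}
On any DAG, Algorithm 1 makes a false claim with probability at most $\epsilon_n+m\beta(n)$. With probability at least $1-\epsilon_n-m(\alpha+\beta(n))$, it makes no false claim and finds the parents of all unobstructed nodes. If $D$ contains none of $O_1,O_2,O_3$, Algorithm 2 is correct with probability at least $1-\epsilon_n-m(\alpha+\beta_0(n))$.
\end{cor}

\subsection{Beyond the four cycles}

The lower bounds give the procedure exact Markov boundaries and the exact independence status of every pair. For a set $\mathcal C$ of oriented cycles, let $\mathcal D(\mathcal C)$ be the class of DAGs containing no member of $\mathcal C$.

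\begin{thm}\label{thm:dich}
Let $\mathcal C$ be a finite set of oriented cycles.
\begin{enumerate}
\item[(a)] Compatible members of $\mathcal D(\mathcal C)$ are always Markov equivalent if and only if $\mathcal C\supseteq\{O_1,O_2,O_3\}$.
\item[(b)] Every member of $\mathcal D(\mathcal C)$ is Markov equivalent to all DAGs compatible with it if and only if $\mathcal C\supseteq\{O_1,O_2,O_3,O_4\}$.
\end{enumerate}
\end{thm}

Thus girth at least five suffices for recovery if it is assumed in advance, and girth at least six suffices without assuming it. Neither number can be lowered.

One might still hope for an efficient algorithm that reports, on each DAG, whatever can be safely claimed. Each obstruction rules this out.

\begin{thm}\label{thm:hard}
Fix an obstruction $O$ and an integer $\ell\ge6$. Given a DAG $D$ and a node $Y$ with exactly two parents, which are non-adjacent, it is NP-hard to distinguish between the following cases.
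\begin{enumerate}
\item[(i)] $Y$ has the same parents in every compatible DAG.
\item[(ii)] In some compatible DAG, $Y$ again has exactly two non-adjacent parents, and neither belongs to $\pa(Y)$.
\end{enumerate}
This holds even if $D$ has maximum degree at most seven, every cycle of length at most five is a copy of $O$, and every cycle of length at most $\ell$ is at distance at least $\ell$ from $Y$. Deciding whether an edge is forced is coNP-complete on this class.
\end{thm}

Unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time procedure finds even one parent whenever all parents are forced. Taking $O=O_4$ gives this at girth five. Case (ii) also gives an unconditional conclusion. However large the radius up to which the neighborhood of $Y$ is a tree, it may be impossible for a sound procedure to claim any parent. So the blocks in Theorem~\ref{thm:cert}(b) cannot be replaced by balls of a fixed radius.

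\subsection{The cost of leaving the tree-neighborhood}

DAG-FOCI computes only $|\MB(Y)|+1$ Markov boundaries, whereas our algorithms use all $p$. Up to a constant factor, this is unavoidable in the worst case.

\begin{thm}\label{thm:local}
Let $p=4\ell+2$ with $\ell\ge2$. There is a DAG on $p$ nodes with maximum degree three, girth $p/2+1$, $|\pa(Y)|=2$ and $|\MB(Y)|=4$ for which the following holds. Suppose a two-stage procedure, possibly adaptive and randomized, requests fewer than $(p-2)/8$ Markov boundaries and then names one node. For some labeling of the nodes other than $Y$, the named node is a parent of $Y$ with probability at most $1/2$.
\end{thm}

The distributional assumptions of \cite{ATB} do not exclude any of these graphs. They consist of a Lipschitz condition on conditional distribution functions, exponential tails, and a Markov gap. To state the last for a node $v$ with law $\mu$, put
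\[
Q(S)=\int \mathrm{Var}\big(\mathbb P(X_v\ge t\mid X_S)\big)\,d\mu(t).
\]
The gap is positive if, for each $S\subsetneq\MB(v)$, some $i\in\MB(v)\setminus S$ has $Q(S\cup\{i\})>Q(S\cup\{j\})$ for all $j\notin\MB(v)\cup\{v\}$.

\begin{lmm}\label{lem:gauss}
Every DAG has a faithful Gaussian distribution that satisfies the Lipschitz and tail conditions and has a positive Markov gap at every node. The constants may depend on the DAG.
\end{lmm}

\section{Discussion}\label{sec:disc}

Markov boundaries and marginal tests identify considerably more than parents in tree-like graphs. Among conditions that exclude finitely many cycles, Theorem~\ref{thm:dich} gives the exact limit. Passing that limit requires other information, such as conditional tests, boundaries within subsets of the variables, strengths of dependence, or interventions. Our lower bounds do not apply to methods that use these.

We have treated the first stage as given and prove no new bound on $\epsilon_n$. Since the guarantee of \cite{AC} is for supersets of Markov boundaries, it would be useful to know which claims remain sound with such inputs. Also, our reduction for $O_4$ uses cycles of lengths six and eight. We do not know whether hardness persists when every cycle other than $O_4$ is long.

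\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:short}}

(a) Clearly $\fa(v)\subseteq K(u,v)$. Suppose $w\in K(u,v)\setminus\fa(v)$. Since $w$ is a moral neighbor of $v$ but not a parent, either $v\to w$ or $v\to x\leftarrow w$ for some $x$. Here $x\ne u$ by acyclicity. Since $w$ is a moral neighbor of $u$, we have $u\to w$, $w\to u$, or $u\to y\leftarrow w$ for some $y\ne v$. Together with $u\to v$, the six combinations give:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $u\to w$ & $w\to u$ & $u\to y\leftarrow w$\\
\midrule
$v\to w$ & $O_1$ & a directed cycle & $O_2$\\
$v\to x\leftarrow w$ & $O_3$ & $O_2$ & $O_1$ if $x=y$, otherwise $O_4$\\
\bottomrule
\end{tabular}
\end{center}
Each cycle in the table contains $u\to v$, a contradiction.

(b) If $u\to x\leftarrow w$, then $u,w\in\fa(x)$. Otherwise, an edge between $u$ and $w$ gives $O_1$. A common child gives $O_2$ when the path is directed, and $O_3$ when $u\leftarrow x\to w$. \qed

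\subsection{Proof of Theorem~\ref{thm:cert}}

\textbf{Part (a).} We show by induction that every claim is correct and that
\begin{quote}
$(*)$ each settled set $G$ is a maximal clique of $M$, and each of its links is an edge of $D$ pointing to a node whose family is $G$.
\end{quote}
An edge of $M$ in no triangle is itself a family by \eqref{eq:K}, so $(*)$ holds after step 1. In either rule, the conditions on $K$ make $F$ a maximal clique. It remains to prove $\fa(v)=F$.

Suppose (R1) applies, and take $u,w$ in different parts. They lie in a family contained in $F$. If its head were in one of the parts, then $u$ or $w$ would be a parent of that head from the other part. This contradicts independence across the parts. So the head is $v$, and $\{u,w\}\subseteq\fa(v)\subseteq F$. Such pairs cover $F\setminus\{v\}$, and hence $\fa(v)=F$.

Suppose (R2) applies, and let
\[
A=\{y\in F\setminus\{v\}:\ v\in\fa(y)\subseteq F\}.
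\]
By \eqref{eq:K}, each pair $\{u,v\}\subseteq F$ lies in a family contained in $F$, whose head is in $A\cup\{v\}$. It therefore suffices to show $A=\emptyset$. We first prove:
\begin{quote}
$(\dagger)$ if $y\in A$ and $u\in F\setminus\{v,y\}$ are dependent, then $y$ is an ancestor of $u$.
\end{quote}
The pair is not in $I$, so (R2) provides a walk $y=t_0,t_1,\ldots,t_k=u$. Let $G_i$ be the settled set of its $i$th link. As $G_1$ is a maximal clique different from $F$, it is not contained in $F$. Thus $\fa(y)\ne G_1$, and $(*)$ gives $t_0\to t_1$ and $\fa(t_1)=G_1$. Since $G_2\ne G_1$, it then gives $t_1\to t_2$ and $\fa(t_2)=G_2$. Continuing along the walk proves $(\dagger)$.

Two distinct members of $A$ would share the parent $v$, so by $(\dagger)$ each would be an ancestor of the other. Hence $|A|\le1$. Suppose $A=\{y\}$, and take $u\in F\setminus\{v,y\}$. A family containing $\{u,v\}$ has head $v$ or $y$. So $u\to v\to y$ or $u\to y$. In both cases $u$ is an ancestor of $y$, and $(\dagger)$ produces a directed cycle. Thus $A=\emptyset$.

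\textbf{Part (b).} We use induction along a topological order. Let $v$ be unobstructed and $F=\fa(v)$. We show that, if $F$ were unsettled at termination, a rule would still apply. This suffices, since by (a) the set $F$ can only be settled with head $v$.

First suppose the edges into $v$ lie in several blocks. The parents then meet several components of the skeleton with $v$ deleted. Split them into those in one component and the rest, and take $u,w$ in different parts. Every path between them passes through $v$. If the path had no collider, $v$ would be an ancestor of $u$ or $w$, which is impossible. So $\{u,w\}\in I$.

A node outside $F$ that is morally adjacent to $u$ shares with $u$ a family whose head is not $v$. It therefore lies in the component of $u$. The same holds for $w$, so $K(u,w)=F$ and (R1) applies.

Now suppose the edges into $v$ lie in one block $B$, which contains no obstruction. Lemma~\ref{lem:short}(a) gives $K(u,v)=F$ for each parent $u$. Two dependent parents are joined by a path without colliders. Its nodes are ancestors of these parents, so they all precede $v$. The path closes a cycle through $v$ and hence lies in $B$.

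Consider an edge $x\to y$ of this path. If $y$ has one parent, Lemma~\ref{lem:short}(a) shows that $\fa(y)$ is settled in step 1. Otherwise $y$ is unobstructed, having an incoming edge in $B$, and $\fa(y)$ is settled by induction. Consecutive edges of the path point to different nodes, so they are links of different settled sets. Thus (R2) applies.

\textbf{Part (c).} By (b) and Lemma~\ref{lem:short}(a), all families of $D$ are settled, so the links form its skeleton. Let $D'$ be another DAG with the same $M$ and $I$. The same run is valid for $D'$, so (a) and $(*)$ hold for $D'$ too.

Let $D''$ be the subgraph of $D'$ formed by the links. By $(*)$, a node with a parent in $D''$ has the same parents in $D''$ and $D'$. The nodes with several parents in $D''$ are exactly those for which a claim was made, and they have the claimed parents. So $D''$ has the skeleton and v-structures of $D$.

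Suppose $u\to y$ is in $D'$ but not in $D''$. Then $y$ is a source of $D''$. The moral edge $\{u,y\}$ is dependent in $D'$, hence in $D$, hence in $D''$. So $y$ is an ancestor of $u$ in $D''$, which gives a directed cycle in $D'$. Therefore $D'=D''$. \qed

\subsection{Proof of Theorem~\ref{thm:rec} and Corollary~\ref{cor:finite}}

Let $R$ be the set of nodes not yet chosen, and $D_R$ the induced DAG. We maintain two invariants, both true initially:
\begin{enumerate}
\item[(1)] the edges of $H$ include the skeleton of $D_R$ and are included in $M(D_R)$;
\item[(2)] two nodes of $R$ are dependent in $D_R$ exactly when they are dependent in $D$.
\end{enumerate}
If $H$ has an edge, $D_R$ has a sink with at least one parent. By (1), its neighbors in $H$ are its parents in $D_R$, so it is a permitted choice. The algorithm therefore never stops with failure.

Let $x$ be any permitted choice. By (1) and Lemma~\ref{lem:short}(b), either $x$ is a sink of $D_R$, or its only neighbor in $D_R$ is a child $v$. In the second case, any further neighbor $u$ in $H$ would be another parent of $v$. Then $x$ and $u$ would be independent in $D_R$, since $x$ is a source with only child $v$. By (2) we would have $\{x,u\}\in I$, which is excluded. In both cases, $N$ is exactly the set of neighbors of $x$ in $D_R$.

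The deletion removes no edge of $D_{R\setminus\{x\}}$, because $D$ has no triangle. It removes all edges at $x$ and all edges between parents of $x$. These are the only moral edges that can disappear with $x$, so (1) persists. A sink, or a node of degree one, cannot be interior to a path without colliders, so (2) persists.

At termination $D_R$ has no edge, so the recorded edges form the skeleton. Lemma~\ref{lem:short}(b) shows that step 2 finds exactly the v-structures.

For Corollary~\ref{cor:finite}, apply a union bound to the event $M\ne M(D)$ and to the test errors on edges of $M(D)$ that violate the hypotheses of Theorem~\ref{thm:cert}(a), Theorem~\ref{thm:cert}(b) and Theorem~\ref{thm:rec}, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

Sufficiency follows from Theorems~\ref{thm:rec} and~\ref{thm:cert}(c). For necessity, choose $\ell$ larger than the length of every member of $\mathcal C$. In each pair below, the DAGs have the same moral graph. Each has a single source and thus no independent pair, so they are compatible.

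\emph{$O_1\notin\mathcal C$.} Take directed paths of length $\ell$ from $r$ to $z$ and to $z'$, disjoint apart from $r$. Add a node $g$ and two sinks with parent sets $\{z,g\}$ and $\{z',g\}$. Add $z\to g$ in one DAG and $z'\to g$ in the other. The skeletons differ. Each has one triangle, and all its other cycles are longer than $\ell$.

\emph{$O_2\notin\mathcal C$.} Take $O_2$ as in \eqref{eq:obs} and the DAG obtained by exchanging $b$ and $d$. Both moral graphs lack only $\{b,d\}$, and the colliders differ.

\emph{$O_3\notin\mathcal C$.} Take $O_3$ and its reversal. Both moral graphs lack only $\{a,d\}$, and the colliders differ.

In these three cases both DAGs belong to $\mathcal D(\mathcal C)$, so the properties in (a) and (b) both fail.

\emph{$O_4\notin\mathcal C$.} Add to $O_4$ a source $r$ with directed paths of length $\ell$ to $a$ and to $d$, disjoint apart from $r$. This DAG belongs to $\mathcal D(\mathcal C)$. Adding $d\to b$ changes the skeleton but not the moral graph, which already contains $\{d,b\}$ and $\{d,a\}$. So the property in (b) fails. \qed

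\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from \textsc{Betweenness}, which is NP-complete \cite{Op}. An instance is a finite set $W$ and a list of triples $(a,v,b)$ of distinct elements. It asks for a linear order of $W$ that places $v$ between $a$ and $b$, in either direction, for every triple. We may assume there are at least two triples and that every element occurs in one.

We may also assume that we are given an \emph{initial order} in which $a$ precedes $v$ for every triple. To find it, repeatedly place an element $v$ such that every triple with middle $v$ already has an outer element placed. If a solution exists, its first unplaced element always qualifies. So if the process gets stuck, the answer is no. Otherwise, rename the outer elements of each triple as needed.

\paragraph{Components.}
Start with $s_1\to r\leftarrow s_2$. We use four components.

A \emph{cable} from $u$ to a new node $w$ consists of two directed paths of length $\ell$ from $u$ to $w$. Their interiors are new and disjoint, and receive no further edges. The \emph{copies} of $u$ are the ends of successive cables in a chain starting at $u$. Each mention of ``a copy'' below uses a fresh one.

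The \emph{join} of two nodes is a new node whose parents are a copy of each. The join of more nodes is formed by iterating this operation.

To give $g$ the \emph{reserve} $u$, add a sink whose parents are $g$ and a copy $z$ of $u$. If $g$ has no parent, \emph{using} the reserve means adding $z\to g$. This preserves the moral graph.

To \emph{attach} $g$ to $u$, make a copy $z$ of $u$ the only parent of $g$, and add the auxiliary structure in the table. To \emph{detach} $g$, delete $z\to g$ and add the edges in the last column.
\begin{center}
\begin{tabular}{lp{8cm}l}
\toprule
$O$ & auxiliary structure ($h$ and $k$ are new) & added on detaching\\
\midrule
$O_1$ & $z\to k\leftarrow g$ & none\\
$O_2$ & $g\to h\to k\leftarrow z$ & $z\to h$\\
$O_3$ & $z\to h\to k\leftarrow g$ & $g\to h$\\
$O_4$ & $\tilde z\to h$ for a second copy $\tilde z$ of $u$, and four sinks with parent sets $\{z,h\}$, $\{g,h\}$, $\{z,\tilde z\}$, $\{g,\tilde z\}$ & $z\to h$, $g\to h$\\
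\bottomrule
\end{tabular}
\end{center}
Detaching preserves the moral graph. Indeed, $\{z,g\}$ remains in the family of $k$ or $h$, and any enlarged family was already a clique. Call the added nodes other than copies \emph{auxiliary}, including the reserve sinks. Their descendants are all auxiliary, so they can always be placed last in a topological order.

\paragraph{The DAG $D$.}
Each element of $W$ is a node, and there is a further node $\omega$.
\begin{itemize}
\item For each triple $t=(a,v,b)$, attach a node $m_t$ to $a$ and give it the reserve $b$.
\item For the same triple, attach nodes $x_t^a$ and $x_t^b$ to $r$. Add $x_t^0$ with parents $x_t^a$, $x_t^b$ and a copy of $v$.
\item Attach a node $g$ to $r$, and add a directed path of length $\ell$ from $g$ to a node $X$.
\item Let each $e\in W$ be the join of $X$, all $m_t$ whose triple has middle $e$, and all $x_t^e$. Let $\omega$ be the join of all $x_t^0$.
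\item Let $Y$ have parents $X$ and a copy of $\omega$. Let $Z$ have parents $Y$ and a copy of $r$, and give $Z$ the reserve $r$.
\end{itemize}
To see that $D$ is acyclic, list $s_1,s_2,r$, the path from $g$ to $X$, and all $x_t^a,x_t^b$. Next list $W$ in the initial order, putting each $m_t$ just before its middle element. Finish with the $x_t^0$, $\omega$, $Y$ and $Z$. Copies and intermediate joins are inserted as soon as their inputs have appeared.

The construction has polynomial size. A copy meets at most four cable edges and three other edges, and every other node has degree at most six. All nodes other than $s_1,s_2$ descend from $r$, so $\{s_1,s_2\}$ is the only independent pair.

A cycle that uses a cable edge contains a whole path of that cable, so it is longer than $\ell$. Every other cycle lies within one attachment, because each copy is used once. For $O_1,O_2,O_3$, an attachment is a single copy of $O$. For $O_4$, its cycles are four copies of $O_4$, two cycles of length six and one of length eight. Every attachment is at distance at least $\ell$ from $Y$. So $D$ has the stated properties.

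\paragraph{A solution gives case (ii).}
Fix a solution. For $t=(a,v,b)$, let $e$ be the outer element before $v$ and $f$ the one after it. Modify $D$ as follows.
\begin{itemize}
\item If $e=b$, detach $m_t$ and use its reserve. In either case the parent of $m_t$ is now a copy of $e$.
\item Detach $x_t^f$ and make it the head of the former family of $x_t^0$. Give $x_t^0$ the single parent $x_t^e$.
\item Detach $g$ and reverse the path from $g$ to $X$. Make $X$ the head of the former family of $Y$, and $Y$ the head of the former family of $Z$. Use the reserve of $Z$.
\end{itemize}
The moral graph is unchanged. For a topological order, list $s_1,s_2,r$, the $x_t^e$, the $x_t^0$, then $\omega,Z,Y,X$ and the reversed path. Then list $W$ in the order of the solution, putting each $m_t$ and $x_t^f$ just before the element whose join it enters.

The only sources are still $s_1,s_2$, and their only child is $r$. So the new DAG is compatible with $D$. In it, the parents of $Y$ are $Z$ and a copy of $r$. They are non-adjacent, since the reserve of $Z$ uses a different copy. This is case (ii).

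\paragraph{A change in the parents of $Y$ gives a solution.}
Let $D'$ be any compatible DAG, with topological order $\prec$. ``First'' and ``last'' refer to this order.

Call a family $F$ of $D$ \emph{rigid} if no node outside $F$ is morally adjacent to two of its members. If $x$ is last in a rigid $F$, then by \eqref{eq:K} each pair $\{u,x\}\subseteq F$ lies in a family of $D'$ inside $F$, whose head must be $x$. So the family of $x$ in $D'$ is exactly $F$. In particular, \emph{no node is last in two rigid families}.

If $F$ is not rigid, two of its members are joined through an outside node by a walk of length at most four that uses no edge into the head of $F$. Some edge into that head then lies on a cycle of length at most six. Hence the families in the cables, and those of $r$, the joins, the $x_t^0$ and $Y$, are all rigid.

Since $s_1$ and $s_2$ are independent, the last node of $\{s_1,s_2,r\}$ is $r$, and both $s_i$ are sources of $D'$. There is no other source, since it would be independent of $s_1$.

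Consider a cable from $u$ to $w$. Each of its nodes except $w$ lies in two of its families, so its last node is $w$. Its first node is not interior, since that node would be a source. So its first node is $u$. It follows that copies come after their originals, and that a copy is never last in a rigid family outside its cable. In particular, a join comes after all its inputs.

Fix $t=(a,v,b)$, and consider the set consisting of $m_t$ and the auxiliary nodes of its attachment and reserve. The first node of this set has a parent outside it. The outside moral neighbors are copies of $a$, a copy of $b$, and nodes in the cable starting at $m_t$. The cable nodes come after $m_t$, so the parent is a copy of $a$ or $b$. Since $m_t\prec v$, we obtain
\begin{equation}\label{eq:min}
a\prec v\quad\text{or}\quad b\prec v.
\end{equation}
The last node in the family of $x_t^0$ is not the copy of $v$. So $v$ precedes one of $x_t^a,x_t^b,x_t^0$, and therefore
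\begin{equation}\label{eq:max}
v\prec a\quad\text{or}\quad v\prec b\quad\text{or}\quad v\prec\omega.
\end{equation}

Now suppose the parents of $Y$ differ in $D$ and $D'$. Then $Y$ is not last in its family from $D$. Neither is the copy of $\omega$, so $X$ is last. Hence $\omega\prec X\prec v$ for all $v\in W$. This excludes the third alternative in \eqref{eq:max}. By \eqref{eq:min} and \eqref{eq:max}, the order $\prec$ solves the instance.

An instance without a solution therefore gives case (i). In particular, $X\to Y$ is forced exactly when there is no solution. Finally, a compatible DAG lacking a given edge can be verified in polynomial time, so deciding whether an edge is forced is in coNP. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

From a source $r$, draw three directed paths of length $\ell$ that share only $r$. Two end at $b$ and $d$, and the third is $r\to a_\ell\to\cdots\to a_1$. Add
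\[
a_1\to Y\leftarrow b,\qquad Y\to c_1\leftarrow d,\qquad c_1\to c_2\to\cdots\to c_\ell .
\]
This DAG has $4\ell+2$ nodes, maximum degree three and girth $2\ell+2$. Also $\MB(Y)=\{a_1,b,c_1,d\}$. All pairs are dependent, so marginal tests reveal nothing.

Draw independent fair bits $\xi_1,\ldots,\xi_\ell$. Label $(a_i,c_i)$ as $(u_i,w_i)$ if $\xi_i=0$, and as $(w_i,u_i)$ otherwise. Label the paths to $b$ and $d$ by two fixed sequences, exchanged when $\xi_1=1$. The two moral triangles at $Y$ then have the same labels for all $\xi$. The parents of $Y$ are one of two disjoint pairs of labels, according to $\xi_1$.

Put $\eta_i=\xi_i\oplus\xi_{i+1}$ for $i<\ell$, and $\eta_\ell=\xi_\ell$. These are independent fair bits, and $\xi_1=\eta_1\oplus\cdots\oplus\eta_\ell$. For $i<\ell$, the bit $\eta_i$ determines the two moral edges between $\{u_i,w_i\}$ and $\{u_{i+1},w_{i+1}\}$. The bit $\eta_\ell$ determines which of $u_\ell,w_\ell$ is adjacent to $r$. All other moral edges are fixed.

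Each Markov boundary is thus determined by at most two specified bits $\eta_i$. Answer each request by revealing those bits. After fewer than $\ell/2=(p-2)/8$ requests, some bit is unrevealed, so $\xi_1$ is still uniform. The named node is a parent with probability at most $1/2$ on average over the labelings, and hence for at least one labeling. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $X=\theta BX+\varepsilon$, where $\varepsilon$ is standard Gaussian, $B_{ji}>0$ if $i\to j$, and $B_{ji}=0$ otherwise. Linear Gaussian models are faithful for almost all edge weights \cite{SGS}. So we can fix $B$ such that faithfulness holds for almost all $\theta>0$. The Lipschitz and tail conditions hold for any non-degenerate Gaussian law.

Let $\Omega=(\mathrm{Id}-\theta B)^\top(\mathrm{Id}-\theta B)$ be the precision matrix, and let $\theta\to0$. For $j\ne v$, the entry $\Omega_{vj}$ has exact order $\theta$ if $j$ is adjacent to $v$. It has exact order $\theta^2$ for the other members of $\MB(v)$, and it vanishes otherwise.

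Let $U$ be the complement of $S\cup\{v,j\}$. Up to sign and a factor tending to one, the partial correlation of $v$ and $j$ given $S$ is
\[
\Omega_{vj}-\Omega_{vU}\Omega_{UU}^{-1}\Omega_{Uj}.
\]
The second term is $O(\theta^2)$, and it is $O(\theta^3)$ if $S$ contains all neighbors of $v$. Given $S\subsetneq\MB(v)$, choose $i$ to be a neighbor of $v$ outside $S$ if there is one, and any member of $\MB(v)\setminus S$ otherwise. For small $\theta$, the absolute partial correlation of $i$ exceeds that of every $j\notin\MB(v)\cup\{v\}$.

Finally, $Q(S)=\int\mathbb P(X_v\ge t,\,X_v'\ge t)\,d\mu(t)-1/3$, where $X_v'$ is a conditionally independent copy of $X_v$ given $X_S$. This pair is Gaussian, and its correlation is the squared multiple correlation of $X_v$ with $X_S$. Bivariate Gaussian orthant probabilities increase strictly with the correlation. So $Q(S\cup\{j\})$ increases strictly with the absolute partial correlation of $j$. There are finitely many pairs $(v,S)$, so one sufficiently small $\theta$ works for all of them. \qed

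\end{document}
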